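# Learning Mirror Theory by Counting

Claude

*Autonomous unpublished manuscript*

## 1. Mirror Theory

In the Mirror Theory of (Brody, 1997), a head and its projections are a single node, and a chain of heads and complements is pronounced as a unit, in the reverse of its syntactic order. Kobele, Collier, Taylor and Stabler (2002) study a grammar formalism for this theory. Their main result is that its rigid grammars can be identified in the limit from dependency structures.

We give a simpler proof, based on one observation: the number of arcs at a word bounds the length of its lexical entry. The whole proof is in Section 2.2. We first recall their definitions.

### 1.1. Trees

In a mirror theoretic tree every node is *strong* or *weak*, and has at most one left child (its *specifier*) and at most one right child (its *complement*). A maximal chain of nodes, each the complement of the one before, is a *morphological word* (MW). The spellout position of an MW is its highest strong node, or its lowest node if none is strong. The MWs are pronounced in the order in which an in-order traversal meets their spellout positions. Each is pronounced contiguously, from the bottom up.

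### 1.2. Mirror Theoretic Grammars

Fix a countable alphabet $\Sigma$ and a supply of *names* $b_0,b_1,\ldots$, of which $s=b_0$ is the start category. Each name $b$ gives five *types* of feature: the category $b$, the selectors ${=}b$ and $b{=}$, the licensor $+b$ and the licensee $-b$.

A *lexical item* consists of a *word* in $\Sigma^*$, a strength, and a sequence of features. The sequence has, in order, at most one feature of type ${=}b$, at most one of type $b{=}$ or $+b$, one category, and any number of licensees. A mirror theoretic grammar is a finite set of items. It is *rigid* if no two items have the same word, and $rMTG$ is the class of rigid grammars.

Expressions are trees whose nodes carry words and feature sequences, the items being one-node expressions. There are two operations.

**merge** applies to two expressions whose roots have first features ${=}b$ (respectively $b{=}$) and $b$. It attaches the second in the vacant complement (respectively specifier) position of the root of the first.

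**move** applies to an expression whose root has first feature $+b$, provided that exactly one node has first feature $-b$ and that this node is outside the MW of the root. It transfers the subtree at the top of that node's MW to the vacant specifier position of the root.

Each operation *checks*, that is, deletes, the two features that trigger it.

### 1.3. Derivations

A derivation is a tree of merge and move steps with items at its leaves. It is *complete* if the only feature left in the resulting expression is the category $s$ at the root.

## 2. Learning

Kobele et al. (2002) follow the unification method of (Buszkowski and Penn, 1990; Kanazawa, 1998). They pass to reduced grammars, argue that a suitable sample determines the features of each item, and treat strength separately. Related results for other formalisms are in (Stabler et al., 2003; Béchet et al., 2004; Bonato and Retoré, 2013).

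We need none of these three steps, since it is enough to confine the lexicon to a finite set. Arguments from finiteness are familiar from Angluin's (1980) finite thickness condition, and from Shinohara (1991), who discards unneeded rules and counts what remains. Learners that choose a minimal language among finitely many candidates appear in (Kanazawa, 1998; Yoshinaka, 2006). Our contribution is to notice that vertex degrees supply the required finiteness here.

### 2.1. Dependency Structures

The *d-structure* of a complete derivation has a vertex for each occurrence of an item, labelled by its word. For each step it has an arc from the occurrence supplying the selector or licensor to the occurrence supplying the other feature. The vertices are ordered as they are pronounced, and those that select a complement are marked as suffixes. We identify isomorphic d-structures, and write $d(G)$ for the set of d-structures of complete derivations of $G$.

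Each arc at a vertex, incoming or outgoing, accounts for one checked feature. Hence:

(1) The item at a vertex of degree $k$ has $k$ features, or $k+1$ if it is the root.

### 2.2. Learning

A *text* for $L$ is an infinite sequence whose set of members is $L$. A learner maps finite sequences to grammars. It *identifies $L$ in the limit* (Gold, 1967) if, on the initial segments of any text for $L$, its output is eventually a fixed grammar $H$ with $d(H)=L$.

**Definition 1** Let $D$ be a set of d-structures with a finite set $W$ of words and maximum vertex degree $m<\infty$ (with $m=0$ if $D$ is empty). The set $C(D)$ of *candidates* consists of the rigid grammars whose words are in $W$, whose items have at most $m+1$ features, and whose names are among $b_0,\ldots,b_{|W|(m+1)}$.

The set $C(D)$ is finite and depends only on $W$ and $m$. Since lexicons are finite, (1) shows that $C(d(G))$ is always defined.

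**Lemma 1** Let $G,G'\in rMTG$ with $d(G')\subseteq d(G)$. Then $d(G')=d(H)$ for some $H\in C(d(G))$.

*Proof:* Take $W$ and $m$ from $d(G)$. Delete from $G'$ the items that occur in no complete derivation. Each remaining item occurs at a vertex of a member of $d(G)$, so its word is in $W$ and, by (1), it has at most $m+1$ features. By rigidity at most $|W|$ items remain, so they use at most $|W|(m+1)$ names. A one-to-one renaming that fixes $s$ therefore gives a candidate $H$. The deletion loses no complete derivation, and the operations only compare names for equality, so $d(H)=d(G')$. □

**Theorem 1** Every $G\in rMTG$ has a finite sample $D_G\subseteq d(G)$ such that no $G'\in rMTG$ satisfies $D_G\subseteq d(G')\subsetneq d(G)$.

*Proof:* By Lemma 1, only finitely many languages $d(G')$ are properly contained in $d(G)$. For each, put into $D_G$ one member of $d(G)$ that it lacks. □

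Any larger finite subset of $d(G)$ also serves, so $D_G$ can be made to include the witnesses that Kobele et al. prescribe. Section 2.3 shows that those witnesses alone need not suffice.

**Corollary 1** A single computable learner, whose guesses are rigid grammars, identifies $d(G)$ in the limit for every $G\in rMTG$.

*Proof:* The learner is as follows.

Input: d-structures $d_1,\ldots,d_n$.

1. List $C(\{d_1,\ldots,d_n\})$ in lexicographic order.
2. Discard each candidate that fails to generate some $d_i$.
3. Of the rest, output the first that generates the fewest d-structures with at most $n$ arcs. (If none is left, output the empty grammar.)

This is effective, because arcs correspond to steps, and the finitely many derivations with a given number of steps can be listed.

On a text for $L=d(G)$, the input eventually contains every word of $L$ and a vertex of maximum degree. From then on the list is $C(L)$. Each $H$ on it is of one of three kinds.

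- If $L\not\subseteq d(H)$, then $H$ is discarded for all large $n$.
- If $d(H)=L$, then $H$ is never discarded. Such candidates exist by Lemma 1 with $G'=G$, and they all have the same count in step 3.
- If $d(H)\supsetneq L$, then $H$ has a larger count than those of the second kind, once $n$ reaches the number of arcs in some member of $d(H)\setminus L$.

The list is finite, so for all large $n$ the output is its first member of the second kind. □

The learner searches exhaustively, and we make no claim about its efficiency.

Rigidity was used only to bound the number of items. For any fixed $k$, the same proofs therefore cover grammars with at most $k$ items per word: admit such grammars in Definition 1, with names up to $b_{k|W|(m+1)}$.

The algorithm of Kobele et al. takes its inputs to come from complete derivations, as we have, but their formula for $d(G)$ ranges over all derivations. The three results above hold on that reading too. Replace $m+1$ by $m+3$ in Definition 1. In Lemma 1, instead of deleting items, cut each down to its first $m+3$ features, which include its category. Every word of $G'$ is in $W$, since an item is itself a derivation. No occurrence has more than $m$ features checked, so only its first $m+1$ are ever consulted, and the cut leaves $d(G')$ unchanged.

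### 2.3. Small Samples

This section is not needed for the results above. It concerns the particular samples proposed by Kobele et al. Here a *feature* means a position in a lexical item. They ask that $D_G$ contain the following, whenever $d(G)$ has one:

1. for each item, a d-structure using it;
2. for each weak item, a d-structure whose order reveals its weakness;
3. for each pair of features, a d-structure in whose derivation one checks the other.

If their Theorem 1 is read as applying to *every* such sample, it is false. Giving two licensees the same name can block a move, and so shrink the language.

**Proposition 1** There are $G,G'\in rMTG$ and a set $D$ meeting clauses 1–3 for $G$ such that $D\subseteq d(G')\subsetneq d(G)$.

*Proof:* Let $G$ have the following items, all strong, and let $G'$ result from replacing $y$ by $x$.

$$
\begin{array}{llll}
w_1:\ a & w_2:\ a\ \ {-x} & w_3:\ a{=}\ \ b & w_4:\ b{=}\ \ c\ \ {-y}\\
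w_5:\ c{=}\ \ e\quad & w_6:\ {=}e\ \ {+y}\ \ f\quad & w_7:\ {=}f\ \ b{=}\ \ g\quad & w_8:\ {=}g\ \ {+x}\ \ s
\end{array}
$$

In a complete derivation of either grammar, each of $w_8,w_7,w_6,w_5$ selects the item numbered one less. Also $w_7$ selects an upper copy of $w_3$, and $w_4$ selects a lower copy. Each copy selects $w_1$ or $w_2$. There are two licensors, and $w_4$ supplies one licensee, so exactly one copy selects $w_2$.

In $G$ both choices succeed: $w_6$ moves $w_4$, and then $w_8$ moves $w_2$. The resulting d-structures $d_{up}$ and $d_{low}$ differ, as only the second has a directed path from $w_4$ to $w_2$.

In $G'$ the upper choice still gives $d_{up}$. The lower choice fails at $w_6$, where $w_4$ and $w_2$ both have first feature $-x$. Thus $d(G')=\{d_{up}\}\subsetneq d(G)$.

Finally, $D=\{d_{up}\}$ meets the three clauses. Its derivation uses every item and checks every matching pair of features of $G$, and no item is weak. □

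Requiring $G$ to be reduced does not help. The checked pairs link all occurrences of each name in this lexicon, so no name can be split without losing $d_{up}$.

The samples can be repaired by asking also for the following, whenever $d(G)$ has one:

4. for each ordered pair of licensees, a d-structure in whose derivation the first is checked while the second is the first feature of another node;
5. for each item, a d-structure with that item at the root.

In clauses 3 and 4 the two features may belong to the same item. For a lexicon with $N$ features, $O(N^2)$ d-structures meet all the clauses. Clause 2 turns out to be unnecessary.

**Proposition 2** Any finite $D\subseteq d(G)$ meeting clauses 1, 3, 4 and 5 can serve as $D_G$ in Theorem 1.

*Proof:* We first verify, following the classification of arcs in (Kobele et al., 2002), that a d-structure determines the steps of its derivation, whatever the grammar. The merge arcs form a spanning tree. A move arc leads from a vertex to a descendant in this tree other than a child, since the only child of an item with a licensor is its complement. So the move arcs are exactly those whose ends are also joined by a longer directed path. A vertex has a complement just when it is a suffix, and the complement is then its immediate predecessor.

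Now each vertex takes its complement and then its specifier, if it has them. Unless it is the root, it is then selected, and its licensees are checked by distinct ancestors, lowest first. This fixes the derivation tree, the feature types of each item, and the positions checked at each step.

Suppose $D\subseteq d(G')\subseteq d(G)$, and let $\gamma$ be a complete derivation of $G$. By clause 1, each word of $\gamma$ has the same feature types in $G'$ as in $G$. Put the items of $G'$ at the leaves of $\gamma$. The result is a complete derivation provided that, in $G'$:

- the two features checked at each step have the same name;
- at each move, the licensees standing first on other nodes differ in name from the one checked;
- the root has category $s$.

By clauses 3, 4 and 5, each of these requirements also arises in the derivation of some member of $D$. Since $G'$ derives that member by the same steps, it meets the requirement.

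The d-structure so obtained lies in $d(G')$, hence in $d(G)$. Its derivation in $G$ has the steps and words of $\gamma$, so by rigidity it is $\gamma$. Thus the d-structure of $\gamma$ is in $d(G')$, and $d(G')=d(G)$. □
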